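# SEQUENTIAL MASS ARRAYS AND THE RECOVERY OF RANDOM PROBABILITY MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting a distribution at its mean, each piece at its conditional mean, and so on, produces an array of barycenters and an array of masses. The barycenters determine the distribution, and this article asks whether the masses do. For the random probability measures of Hill and Monticino with a beta or truncated exponential base measure $\mu$, there is a sharp transition: the measure is almost surely a function of its masses if and only if $\int(1-x)^2d\mu(x)\le\frac12$. Up to and including the threshold, an explicit recursion not involving $\mu$ recovers every barycenter. Beyond it, the masses do not determine the measure even up to location and scale. A uniqueness theorem is also proved for non-random distributions with positive Dini continuous densities.

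*Key words and phrases.* Sequential barycenter arrays, random probability measures, reconstruction on trees, phase transition.

## 1. Introduction.

The purpose of this article is to decide when a distribution can be recovered from the probabilities of the cells in its sequential barycenter partition. Hill and Monticino (1998) showed that a distribution function $F$ with finite mean is determined by its sequential barycenter array (SBA) $\{m_{n,k}\}$, and gave an inversion formula for the values $F(m_{n,k})$. Here those values are given and the points $m_{n,k}$ are withheld. Equivalently, one knows the law of the sequence of up and down moves in the martingale of Dubins (1968), but not the size of any move.

By choosing the barycenters at random, Hill and Monticino obtained a random probability measure (rpm) $B_{(\mu_0,\mu)}$. The measure $\mu_0$ is the law of the mean, and $\mu$ governs the relative distance from each barycenter to the next. The main result below is that, for beta and truncated exponential $\mu$, the masses determine the generated measure almost surely exactly when

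$$\int(1-x)^2\,d\mu(x)\le\tfrac12. \tag{1.1}$$

This covers both of their models for distribution of mass. The power-law model is recoverable exactly for exponents at least $(\sqrt{17}-3)/2$, and the exponential-law model exactly for rates at most $2$.

Later work has treated statistics of SBA rpm's (Valdes (2002)), related constructions with prescribed variance (Bloomer and Hill (2002)), and approximation and mixture modeling with truncated arrays (Jara and Sing-Long (2025)). Recovery from the masses does not appear to have been considered. The question resembles the endogeny problem of Aldous and Bandyopadhyay (2005), except that here the observation at a vertex depends on the hidden values at its children. Condition (1.1) has the second-moment form of the Kesten–Stigum bound for reconstruction on trees (cf. Kesten and Stigum (1966) and Evans, Kenyon, Peres and Schulman (2000)). As in that subject, linearization suggests the threshold, and a global inequality is needed to show that it is exact.

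Section 2 defines mass arrays and treats non-random distributions. Section 3 proves a sufficient condition for recovery and one for its failure, and shows that they meet for the two families above. Section 4 gives applications. Numbered results of Hill and Monticino are cited from the preprint version of their paper.

## 2. Sequential Mass Arrays.

In this section $F$ is a continuous distribution function with finite mean, identified with its measure, and $J$ is an open interval with $F(J)=1$. Cells are indexed by finite words $w$ in the letters $0$ and $1$.

**Definition 2.1.** Let $I_\emptyset=J$ and, inductively,

$$m_w=\frac1{F(I_w)}\int_{I_w}x\,dF(x),\qquad I_{w0}=I_w\cap(-\infty,m_w],\qquad I_{w1}=I_w\cap(m_w,\infty).$$

The **mass array** of $F$ is the family $\{F(I_w)\}$.

Every cell has positive mass, and $\{m_w\}$ is the SBA of $F$. Two distributions have the same **type** if they differ by an increasing affine change of variable. Distributions of the same type have the same mass array.

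**Notation.** If $I_w$ is bounded, let $x_w=|I_{w0}|/|I_w|$. Call $w$ *interior* if it contains both letters. In that case both endpoints of $I_w$ are barycenters, and $x_w$ depends only on the type of $F$.

The next lemma restates the inversion formula of Hill and Monticino (1998, Theorem 2.10).

**Lemma 2.2.** *For every word $w$,*

$$F(I_{w0})\,|I_{w01}|=F(I_{w1})\,|I_{w10}|. \tag{2.1}$$

*Proof.* The point $m_w$ is the average of $m_{w0}$ and $m_{w1}$ with weights proportional to $F(I_{w0})$ and $F(I_{w1})$. Also $m_w-m_{w0}=|I_{w01}|$ and $m_{w1}-m_w=|I_{w10}|$. □

Without further assumptions, the mass array does not determine the type.

**Example 2.3.** Translate the part of $F$ above its mean to the right by any positive amount. The new mean falls in the resulting gap, so the mass array is unchanged. The type changes, since $(m_1-m_0)/(m_{01}-m_{00})$ does.

**Example 2.4.** For $0<x<1$, let $F_x$ be the self-similar distribution on $[0,1]$ generated by the maps $t\mapsto xt$ and $t\mapsto x+(1-x)t$ with equal weights. It is continuous and strictly increasing (cf. Salem (1943)). Its mean solves $m=(m+x)/2$, so $m=x$. By self-similarity, $x_w=x$ and $F_x(I_w)=2^{-|w|}$ for all $w$. Thus the $F_x$ have distinct types, and all share the mass array of the uniform distribution.

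Recall that a function is *locally Dini continuous* if its modulus of continuity $\eta$ on each compact interval satisfies $\int_0^1\eta(t)t^{-1}dt<\infty$.

**Theorem 2.5.** *Let $F$ and $G$ have finite means and be concentrated on open intervals $J$ and $J'$. Suppose $F$ has a positive, locally Dini continuous density on $J$, and $G$ has a density which is positive almost everywhere on $J'$. If $F$ and $G$ have the same mass array, then they have the same type.*

*Proof.* Since the density of $G$ is positive almost everywhere, $G^{-1}$ is locally absolutely continuous, and hence so is $T=G^{-1}\circ F$. The map $T$ carries each cell of $F$ onto the corresponding cell of $G$. Let $h=T'$, and for interior $w$ let $h_w$ be the Lebesgue average of $h$ over $I_w$. Dividing (2.1) for $G$ by (2.1) for $F$ gives

$$h_{w01}=h_{w10}\qquad\text{for all words } w. \tag{2.2}$$

For interior $w$ put $\Delta_w=h_{w1}-h_{w0}$. Since $h_{w01}=h_{w0}+x_{w0}\Delta_{w0}$ and $h_{w10}=h_{w1}-(1-x_{w1})\Delta_{w1}$, (2.2) becomes

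$$\Delta_w=x_{w0}\Delta_{w0}+(1-x_{w1})\Delta_{w1}. \tag{2.3}$$

Fix an interior $w$. On the closure of $I_w$, the density $f$ of $F$ is bounded away from $0$ and $\infty$. So there is a $c>0$ with $c\le x_{wz}\le1-c$ for all words $z$, and $|I_{wz}|\le(1-c)^{|z|}|I_w|$. Moreover,

$$|x_{wz}-\tfrac12|\le\frac{\eta(|I_{wz}|)}{\min f}\le\epsilon_{|z|},\qquad\text{where } \epsilon_k=\frac{\eta((1-c)^k|I_w|)}{\min f}.$$

The Dini condition gives $\sum\epsilon_k<\infty$.

Iterating (2.3) $k$ times expresses $\Delta_w$ as a combination of the $\Delta_{wz}$, $|z|=k$, with positive coefficients at most $\prod_{i=1}^k(\frac12+\epsilon_i)=O(2^{-k})$. Likewise $|I_{wz}|\ge|I_w|\prod_{i<k}\max(c,\frac12-\epsilon_i)$, which is at least a positive constant times $2^{-k}$. Hence, with $C$ independent of $k$,

$$|\Delta_w|\le C\sum_{|z|=k}2x_{wz}(1-x_{wz})\,|I_{wz}|\,|\Delta_{wz}|=C\,\|h^{(k+1)}-h^{(k)}\|_{L^1(I_w)},$$

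where $h^{(k)}$ equals $h_{wz}$ on $I_{wz}$ for $|z|=k$. By martingale convergence, $h^{(k)}\to h$ in $L^1(I_w)$, so $\Delta_w=0$.

This holds for every interior $w$. Thus $h$ is almost everywhere constant on each of the cells $I_{0^k1}$ and $I_{1^k0}$, $k\ge1$. By (2.2) with $w=\emptyset$, $0^k$ and $1^k$, all these constants agree.

Finally, these cells cover $J$. Indeed, if $m_{0^k}$ decreased to a point $a\in J$, the barycenter of $(-\infty,a]$ would be $a$, which is impossible. The same argument applies to $m_{1^k}$. So $T$ is affine. □

## 3. Mass Arrays of Random SBA Distributions.

Throughout this section, $\mu_0$ and $\mu$ are probability measures on $J=(0,1)$. Let $X$ have distribution $\mu$, and set $V=1-X$ and $U=\log(X/V)$.

It is convenient to name the children of a word by their position relative to the preceding barycenter. If $w$ is empty or ends in $1$, let $w^-=w0$ and $w^+=w1$. If $w$ ends in $0$, let $w^-=w1$ and $w^+=w0$.

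The construction of $B_{(\mu_0,\mu)}$ can then be stated as follows. Take independent random variables $X_w$, where $X_\emptyset$ has distribution $\mu_0$ and all the others have distribution $\mu$, and cut each cell so that

$$|I_{w^-}|=X_w|I_w|.$$

The cut points are almost surely the SBA of a continuous distribution $F$, which is a Borel function of them (Hill and Monticino (1998, Section 3 and Theorem 3.6)). The law of $F$ is $B_{(\mu_0,\mu)}$.

**Definition 3.1.** $B_{(\mu_0,\mu)}$ is **recoverable** if $F$ is almost surely equal to a Borel function of its mass array.

Set

$$V_w=1-X_w,\qquad U_w=\log\frac{X_w}{V_w},\qquad Y_w=\log\frac{F(I_{w^+})}{F(I_{w^-})},\qquad\varphi(u)=-\log(1+e^{-u}).$$

Then $\varphi(U_w)=\log X_w$ and $\varphi'(U_w)=V_w$, and the $Y_w$ carry the same information as the mass array. Lemma 2.2 reads $F(I_{w^-})X_{w^-}X_w=F(I_{w^+})X_{w^+}V_w$, that is,

$$U_w=Y_w+\varphi(U_{w^+})-\varphi(U_{w^-}). \tag{3.1}$$

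This suggests guessing that every cell at depth $n$ is cut in half, and solving upward:

$$U^{(n)}_w=0\quad(|w|=n),\qquad U_w^{(n)}=Y_w+\varphi(U^{(n)}_{w^+})-\varphi(U^{(n)}_{w^-})\quad(|w|<n). \tag{3.2}$$

The recursion uses only the masses. Its behavior is governed by the random function

$$K(t)=\log(1-V+Ve^t),$$

which satisfies $|K(t)|\le|t|$ and $\varphi(U+t)-\varphi(U)=-K(-t)$.

**Theorem 3.2.** *Suppose $E[\log^2X]<\infty$ and*

$$E[K(t)^2+K(-t)^2]<t^2\qquad\text{for all }t>0. \tag{3.3}$$

*Then, for every $\mu_0$, almost surely $U_w^{(n)}\to U_w$ for all $w$. In particular, $B_{(\mu_0,\mu)}$ is recoverable.*

*Proof.* Let $\Gamma(t)=t^2-E[K(t)^2+K(-t)^2]$. This function is even, continuous and positive for $t\ne0$. For $t\ge1$,

$$K(-t)^2\le\log^2X\qquad\text{and}\qquad t^2-K(t)^2\ge t(t-K(t))\ge-t\log(V+X/e).$$

Hence $\Gamma(t)\to\infty$ as $|t|\to\infty$, and $\Gamma$ is bounded away from zero outside each neighborhood of $0$.

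For $w\neq\emptyset$ and $k=n-|w|\ge0$, the error $\varphi(U_w^{(n)})-\varphi(U_w)$ is a function of the variables in the subtree at $w$, and its law depends only on $k$. Let $e_k$ be its second moment. By assumption $e_0<\infty$.

For $k\ge1$ and any $w$, (3.1) and (3.2) show that $U_w^{(n)}-U_w$ is the difference of two independent copies of the error at height $k-1$, both independent of $U_w$. Let $N_k$ have the law of this difference and be independent of $X$. Then $N_k$ is symmetric and $E[N_k^2]\le2e_{k-1}$. Therefore

$$e_k=E[K(-N_k)^2]=\tfrac12E[N_k^2]-\tfrac12E[\Gamma(N_k)]\le e_{k-1}-\tfrac12E[\Gamma(N_k)].$$

Summing over $k$ gives, for every $w$,

$$E\sum_{n>|w|}\Gamma(U_w^{(n)}-U_w)\le2e_0.$$

So $U_w^{(n)}\to U_w$ almost surely. The $U_w$ determine the SBA, and hence $F$. □

**Example 3.3.** Suppose $\mu$ is symmetric about $\frac12$ and $E[\log^2X]<\infty$. For $t>0$, the numbers $a=K(t)/t$ and $b=-K(-t)/t$ lie in $(0,1)$. Replacing $V$ by $1-V$ changes $(a,b)$ to $(1-b,1-a)$. Thus

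$$E[a^2+b^2]=\tfrac12E[a^2+(1-a)^2+b^2+(1-b)^2]<1,$$

and $B_{(\mu_0,\mu)}$ is recoverable. This includes the basic construction in which $\mu$ is uniform.

Letting $t\to0$ in (3.3) gives (1.1). The next theorem shows that, for smooth $\mu$, no method of recovery can succeed when (1.1) fails.

The proof constructs a vector field which moves the barycenters and fixes the masses. Its coefficients come from Mandelbrot's martingale (Kahane and Peyrière (1976)), and play the role of a flow of finite energy, as in Lyons (1990). Deducing a density from an integration by parts formula is the device of Malliavin (1978).

**Theorem 3.4.** *Suppose $U$ has a positive, continuously differentiable density $p$ with $\int(p')^2/p<\infty$, and suppose $E[V^2]>\frac12$. Then, for every $\mu_0$ and every $w\ne\emptyset$, the conditional distribution of $X_w$ given the mass array and the mean of $F$ is almost surely absolutely continuous. In particular, $B_{(\mu_0,\mu)}$ is not recoverable.*

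*Proof.* Let $\mathcal G_w$ be the $\sigma$-field generated by the $Y_{wz}$, over all words $z$. The main step is to prove that, for $w\ne\emptyset$,

$$U_w\text{ almost surely has a conditional density given }\mathcal G_w. \tag{3.4}$$

For this step, rename $w$ as the root and write $\mathcal G=\mathcal G_w$. All the $U_z$, including $U_\emptyset$, are now independent with density $p$.

Let $\lambda=2E[V^2]>1$. Fix $n$, and define

$$Z_z^{(n)}=1\quad(|z|=n),\qquad Z^{(n)}_z=\lambda^{-1}\big(V_{z0}^2Z^{(n)}_{z0}+V_{z1}^2Z^{(n)}_{z1}\big)\quad(|z|<n).$$

The variable $Z_z^{(n)}$ has mean $1$ and depends only on strict descendants of $z$. Since $2E[V^4]\le\lambda$,

$$E[(Z_z^{(n)})^2]\le\lambda^{-1}E[(Z^{(n)}_{z0})^2]+\tfrac12.$$

By induction, all these second moments are at most $\lambda/(\lambda-1)$. Thus the martingale $Z_\emptyset^{(n)}$ converges in $L^2$ to a variable $Z\ge0$ with mean $1$. The recursion gives $P[Z=0]=P[Z=0]^2$, so $Z>0$ almost surely.

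Define signed products by $\Pi_\emptyset=1$ and $\Pi_{z^\pm}=\pm\Pi_zV_{z^\pm}$, and put

$$A_z=\lambda^{-|z|}\Pi_zZ_z^{(n)},\qquad D=\sum_{|z|\le n}A_z\frac{\partial}{\partial U_z}.$$

Each $A_z$ is a smooth bounded function of finitely many of the variables, with bounded gradient. For $|z|<n$, the definitions give $A_z=V_{z^+}A_{z^+}-V_{z^-}A_{z^-}$. By (3.1), therefore,

$$DY_z=0\quad(|z|<n),\qquad DU_\emptyset=Z_\emptyset^{(n)}. \tag{3.5}$$

Let $\ell=p'/p$. If $\Phi$ is a bounded $C^1$ function of $(U_z)_{|z|\le n}$ with bounded gradient, integration by parts gives

$$E[D\Phi]=-E[\Phi S_n],\qquad S_n=\sum_{|z|\le n}\Big(\frac{\partial A_z}{\partial U_z}+\ell(U_z)A_z\Big). \tag{3.6}$$

The root term of $S_n$ is $\ell(U_\emptyset)Z_\emptyset^{(n)}$, which is bounded in $L^2$. If $|z|=k\ge1$ and $\bar z$ is the parent of $z$, the term at $z$ is

$$\pm\lambda^{-k}\Pi_{\bar z}Z_z^{(n)}\xi(U_z),\qquad\text{where }\xi=\varphi''+\varphi'\ell.$$

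Here $E[\xi(U)]=0$ and $E[\xi(U)^2]<\infty$. Given all the variables at levels other than $k$, the terms at level $k$ are independent and centered. The second moment of their sum is therefore at most

$$2^k\lambda^{-2k}\Big(\frac\lambda2\Big)^{k-1}\frac{\lambda}{\lambda-1}E[\xi(U)^2]=\frac{2E[\xi(U)^2]}{\lambda-1}\,\lambda^{-k}.$$

By the triangle inequality, $\{S_n\}$ is bounded in $L^2$. Let $S$ be a weak subsequential limit.

Apply (3.6) to $\Phi=\Psi g(U_\emptyset)$, where $\Psi$ is a function of finitely many $Y_z$, and $\Psi$ and $g$ are bounded and $C^1$ with bounded derivatives. Using (3.5) and passing to the limit,

$$E[\Psi g'(U_\emptyset)Z]=-E[\Psi g(U_\emptyset)S].$$

Such $\Psi$ are dense in $L^2(\mathcal G)$. Taking $g(u)=\int_{-\infty}^u\psi$, with $\psi\ge0$ continuous and compactly supported, yields

$$E[\psi(U_\emptyset)Z\mid\mathcal G]\le E\big[|S|\mid\mathcal G\big]\int\psi\qquad\text{a.s.}$$

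A countable family of test functions $\psi$ then shows that the random measure $E[Z\,1_{\{U_\emptyset\in\,\cdot\,\}}\mid\mathcal G]$ almost surely has a bounded density. Since $Z>0$, this measure has the same null sets as the conditional law of $U_\emptyset$. This proves (3.4).

Return to the original tree, and let $w'$ be the sibling of $w$. Given $\mathcal G_w\vee\mathcal G_{w'}$, the variables $\varphi(U_w)$ and $\varphi(U_{w'})$ are independent and have densities. So $\varphi(U_w)$ still has a conditional density when the difference $\varphi(U_w)-\varphi(U_{w'})$ is also given. By independence, this remains true when all the $X_z$ outside the two subtrees are given as well.

By (3.1), these data determine the mass array, and they include the mean $X_\emptyset$. A mixture of absolutely continuous laws is absolutely continuous, so the theorem follows. □

Under the hypotheses of Theorem 3.4, draw two distributions independently from the conditional law of $F$ given its masses and its mean. Their values of $x_{01}$ differ almost surely, so they have different types.

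The two criteria meet for the following families, including at the critical point.

**Theorem 3.5.** *Let $\mu_0$ be any probability measure on $(0,1)$, and let $\mu$ be a beta or truncated exponential distribution. Then $B_{(\mu_0,\mu)}$ is recoverable if and only if (1.1) holds. That is:*

(i) *for density proportional to $x^{\alpha-1}(1-x)^{\beta-1}$, with $\alpha,\beta>0$, it is recoverable if and only if*

$$2\beta(\beta+1)\le(\alpha+\beta)(\alpha+\beta+1);$$

(ii) *for density proportional to $e^{-\theta x}$ on $(0,1)$, with $\theta>0$, it is recoverable if and only if $\theta\le2$.*

*In the recoverable cases the conclusion of Theorem 3.2 holds, and in the others that of Theorem 3.4 holds.*

*Proof.* In (i), $E[V^2]=\beta(\beta+1)/((\alpha+\beta)(\alpha+\beta+1))$. In (ii),

$$E[V^2]=\frac{e^\theta(\theta^2-2\theta+2)-2}{\theta^2(e^\theta-1)},$$

which equals $\frac12$ at $\theta=2$. The variable $V$ is strictly stochastically increasing in $\beta$ and in $\theta$, respectively, and $E[V^2]$ increases continuously to $1$ with that parameter. This gives the stated forms of (1.1).

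The score $p'(U)/p(U)$ equals $\alpha V-\beta X$ in (i) and $V-X-\theta XV$ in (ii). It is bounded, so Theorem 3.4 applies when (1.1) fails.

Suppose (1.1) holds. In both families $E[\log^2X]<\infty$, so only (3.3) needs proof. The quantity $K(t)^2+K(-t)^2$ increases with $V$. By raising $\beta$ or $\theta$, it is therefore enough to treat the case $E[V^2]=\frac12$. That case follows from Lemmas 3.6 and 3.7 below. □

**Notation.** Let $y=2V-1$ and $M_k=E[y^k]$, and put

$$a_j=M_{2j-1}-M_{2j+1},\qquad b_j=M_{2j}-M_{2j+2}.$$

Then $b_j>0$, and $E[V^2]=\frac12$ is equivalent to $b_0=2M_1$. Also let

$$H_n=\sum_{i=1}^n\frac1i,\qquad O_n=\sum_{i=1}^n\frac1{2i-1},\qquad c_j=\frac{(2j+1)(1+O_{j+1})}4,$$

with $H_0=0$.

**Lemma 3.6.** *Suppose $E[V^2]=\frac12$ and*

$$a_j>0\quad\text{and}\quad M_{2j+1}\le c_jb_j\qquad\text{for all }j\ge1. \tag{3.7}$$

*Then (3.3) holds.*

*Proof.* Let $r=\tanh(t/2)$. Then

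$$K(t)=\log\frac{1+ry}{1-r}=\sum_{i\ge1}\frac{1-(-y)^i}{i}\,r^i,\qquad t=2\sum_{i\text{ odd}}\frac{r^i}i.$$

Square these series and use $\frac1{i(2n-i)}=\frac1{2n}(\frac1i+\frac1{2n-i})$. This gives

$$K(t)^2+K(-t)^2-t^2=\sum_{n\ge1}\frac{2r^{2n}}n\,q_n(y),$$

uniformly for $|y|\le1$, where

$$q_n(y)=\sum_{\substack{0<i<2n\\ i\text{ odd}}}\frac{y^i+y^{2n-i}+y^{2n}-1}{i}+\sum_{\substack{0<i<2n\\ i\text{ even}}}\frac{(1-y^i)(1-y^{2n-i})}{i}.$$

Since $q_1=4V^2-2$ has mean zero, it suffices to show that $E[q_n]<0$ for $n\ge2$.

Write the numerators for odd $i$ as $q_1-(y-y^i)-(y-y^{2n-i})-(y^2-y^{2n})$, and those for even $i$ as $(1-y^{2n-i})-(y^i-y^{2n})$. Each bracket is $1-y^2$ times a geometric sum. Collecting powers of $y$,

$$q_n=O_nq_1+(1-y^2)\Big[\tfrac12H_{n-1}-\sum_{j=1}^{n-1}\big(\gamma_{n,j}\,y^{2j-1}+\kappa_{n,j}\,y^{2j}\big)\Big], \tag{3.8}$$

where

$$\gamma_{n,j}=O_n-O_j+O_{n-j},\qquad\kappa_{n,j}=O_n+\tfrac12(H_j-H_{n-j-1})>0.$$

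Since $M_k\to0$, one has $M_{2j+1}=\sum_{i>j}a_i$. Hence $b_0=2\sum_{i\ge1}a_i$, and (3.7) gives $b_j\ge c_j^{-1}\sum_{i>j}a_i$. Put $\Lambda_{n,i}=\sum_{j=1}^{i-1}\kappa_{n,j}/c_j$. Taking expectations in (3.8),

$$-E[q_n]\ge\sum_{i<n}a_i(\gamma_{n,i}+\Lambda_{n,i}-H_{n-1})+\sum_{i\ge n}a_i(\Lambda_{n,n}-H_{n-1}). \tag{3.9}$$

It remains to show that every $a_i$ in (3.9) has a positive coefficient.

For the first sum, let $L_n=O_n-\frac12H_{n-1}$. These alternating harmonic sums decrease to $\log2>\frac23$, and $L_2=\frac56$. Thus

$$2\kappa_{n,j}\ge2L_n+H_j\ge\tfrac{11}6+\tfrac12H_j\ge1+L_{j+1}+\tfrac12H_j=1+O_{j+1}.$$

So $\kappa_{n,j}/c_j\ge2/(2j+1)$, and $\Lambda_{n,i}\ge2(O_i-1)$. By concavity, $O_i+O_{n-i}\ge1+O_{n-1}$ for $1\le i<n$. Therefore

$$\gamma_{n,i}+\Lambda_{n,i}\ge O_n+O_{n-1}-1=H_{n-1}+2L_n-1-\frac1{2n-1}>H_{n-1}.$$

For the second sum, note that $\Lambda_{1,1}=0=H_0$. So it is enough to prove

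$$\Lambda_{n+1,n+1}-\Lambda_{n,n}>\frac1n\qquad\text{for }n\ge1. \tag{3.10}$$

Write $O=O_{n+1}$. Then $\kappa_{n+1,n}=O+\frac12H_n$, and for $j<n$,

$$\kappa_{n+1,j}-\kappa_{n,j}=-\frac{2j+1}{2(n-j)(2n+1)}.$$

It follows that

$$\begin{aligned}c_n(\Lambda_{n+1,n+1}-\Lambda_{n,n})&=O+\tfrac12H_n-\sum_{j=1}^{n-1}\frac{1+O}{2(n-j)(1+O_{j+1})}\\&=O+\frac1{2n}-\sum_{j=1}^{n-1}\frac{O-O_{j+1}}{2(n-j)(1+O_{j+1})}\\&\ge O+\frac1{2n}-\frac3{14}\Big(O-\frac43\Big).\end{aligned}$$

The last step uses $O-O_{j+1}\le(n-j)/(2j+3)$ and $1+O_{j+1}\ge\frac73$. Subtracting $c_n/n$ from the final expression leaves

$$\frac1{14}+(O-1)\Big(\frac27-\frac1{4n}\Big)>0,$$

which proves (3.10). □

**Lemma 3.7.** *If $\mu$ is a beta or truncated exponential distribution with $E[V^2]=\frac12$, then (3.7) holds.*

*Proof.* Put $\omega_j=2M_{2j+1}/((2j+1)b_j)$, so that $\omega_0=1$. The second inequality in (3.7) is

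$$\omega_j\le\tfrac12(1+O_{j+1}). \tag{3.11}$$

*Beta case.* Let $s=\alpha+\beta$ and $\delta=\beta-\alpha$. The density of $y$ is proportional to $(1-y^2)^{\alpha-1}(1+y)^\delta$. Integrating the derivative of $y^k(1+y)^\beta(1-y)^\alpha$ over $(-1,1)$ gives $sM_1=\delta$ and

$$k(M_{k-1}-M_{k+1})=sM_{k+1}-\delta M_k\qquad(k\ge1). \tag{3.12}$$

The case $k=1$ turns $b_0=2M_1$ into

$$s^2-\delta^2=2\delta(s+1),\qquad\text{or equivalently}\qquad\delta^2+\delta=2\alpha^2. \tag{3.13}$$

Also $\delta=sb_0/2>0$. So the density is larger at $y>0$ than at $-y$, and all the $a_j$ and $\omega_j$ are positive.

Let $j\ge1$. Using (3.12) with $k=2j-1,\,2j,\,2j+1$, together with (3.13),

$$(2j-1)b_{j-1}=(2j+1+s)b_j-\delta a_j,$$

$$2js\,a_j+\delta(2j+1+s)b_j=2\delta(s+1)M_{2j+1}.$$

In terms of $\rho_j=a_j/b_j$, these identities become

$$(2j+1)(\omega_j-\omega_{j-1})=\omega_{j-1}(s-\delta\rho_j)-2\rho_j, \tag{3.14}$$

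$$\rho_j=\frac\delta s\Big[(s+1)\omega_j-1+\frac{(s+1)(\omega_j-1)}{2j}\Big]. \tag{3.15}$$

Suppose $\omega_j>\max(1,\omega_{j-1})$. Then $s-\delta\rho_j>0$ by (3.14), and the last term in (3.15) is positive. Hence

$$(2j+1)(\omega_j-\omega_{j-1})\le s\omega_j-(\delta\omega_j+2)\rho_j\le R(\omega_j),$$

where

$$R(\omega)=s\omega-\frac\delta s(\delta\omega+2)\big((s+1)\omega-1\big).$$

The function $R$ is concave, and (3.13) gives $R'(1)=-2\delta^2<0$. Therefore

$$R(\omega_j)\le R(1)=s-\delta^2-2\delta=2\alpha(1-\alpha)\le\tfrac12.$$

Thus in every case $\omega_j\le\max\big(1,\ \omega_{j-1}+\frac1{2(2j+1)}\big)$, and (3.11) follows by induction.

*Exponential case.* Here $\theta=2$, and the density of $y$ is proportional to $e^y$, so again $a_j>0$. Integrating the derivative of $y^{2j+1}(1-y^2)e^y$ gives $2M_{2j+1}=(2j+1)b_j+a_{j+1}$. That is,

$$\omega_j=1+\frac{a_{j+1}}{(2j+1)b_j}.$$

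Since $a_{j+1}\le b_j$, one has $\omega_j\le\frac65<\frac12(1+O_3)$ for $j\ge2$. For $j=1$, compare the power series of $\sinh$ and $\cosh$ term by term:

$$\frac{a_2}{b_1}=\frac{\int_0^1y^3(1-y^2)\sinh y\,dy}{\int_0^1y^2(1-y^2)\cosh y\,dy}\le\max_{k\ge0}\frac{2k+3}{(2k+1)(2k+7)}=\frac37.$$

So $\omega_1\le\frac87<\frac76=\frac12(1+O_2)$. □

**Remark.** Some regularity of $\mu$ is needed in Theorem 3.4. If $\mu$ is a point mass, then $U_\emptyset=Y_\emptyset$ and the other $U_w$ are constant, so $B_{(\mu_0,\mu)}$ is recoverable whether or not (1.1) holds. Whether (1.1) implies recoverability for every $\mu$ is not decided here.

## 4. Applications.

**Clustering and Loss of Information.** Hill and Monticino (1998, Examples 4.1 and 4.2) proposed two one-parameter models for clustered mass. In each, Theorem 3.5 gives the exact degree of clustering beyond which the masses of the cells no longer determine their positions.

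**Example 4.1.** The power law $\mu[0,x]=x^\alpha$ is the beta distribution with $\beta=1$. It gives a recoverable rpm if and only if $(\alpha+1)(\alpha+2)\ge4$, that is,

$$\alpha\ge\frac{\sqrt{17}-3}2=0.5615\ldots$$

The exponential law $\mu[0,x]=(1-e^{-\theta x})/(1-e^{-\theta})$ gives a recoverable rpm if and only if $\theta\le2$.

**Inference on a Prescribed Mean.** For $0<m<1$, let $Q_m$ be the law of the mass array under $B_{(\delta_m,\mu)}$. The same threshold decides whether the prescribed mean can be read from the masses.

**Proposition 4.2.** *Let $\mu$ be a beta or truncated exponential distribution. If (1.1) holds, the measures $Q_m$ are mutually singular. If (1.1) fails, $m\mapsto Q_m$ is continuous in total variation.*

*Proof.* In the first case, $U_\emptyset^{(n)}\to\log(m/(1-m))$ almost surely under $Q_m$.

In the second case, the law of $(Y_w)_{w\ne\emptyset}$ does not depend on $m$, and

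$$Y_\emptyset=\log\frac m{1-m}+\varphi(U_0)-\varphi(U_1).$$

By (3.4), $\varphi(U_0)-\varphi(U_1)$ has a conditional density given $(Y_w)_{w\ne\emptyset}$. The result follows from the continuity of translation in $L^1$ and dominated convergence. □

**Characterization of Distributions.** The normal, gamma and beta densities satisfy the hypothesis on $F$ in Theorem 2.5. Consider the class of distributions with finite mean whose density is positive almost everywhere on an interval and zero elsewhere. Within this class, each of those laws is characterized, up to location and scale, by the law of the up and down moves of its Dubins martingale.

**Example 4.3.** Herer (1993) characterized uniform distributions by requiring the conditional mean to be the midpoint on every interval with endpoints in the support. Theorem 2.5 gives a characterization using only the cells of the SBA. A distribution in the class above is uniform if and only if its conditional mean equals its conditional median on every cell, since this says that $F(I_w)=2^{-|w|}$ for all $w$. By Example 2.4, the characterization fails if the distribution function is only assumed to be continuous and strictly increasing on an interval.

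## References

Aldous, D. J. and Bandyopadhyay, A., *A survey of max-type recursive distributional equations*, Ann. Appl. Probab. **15** (2005), 1047–1110.

Bloomer, L. and Hill, T. P., *Random probability measures with given mean and variance*, J. Theoret. Probab. **15** (2002), 919–938.

Dubins, L. E., *On a theorem of Skorohod*, Ann. Math. Statist. **39** (1968), 2094–2097.

Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J., *Broadcasting on trees and the Ising model*, Ann. Appl. Probab. **10** (2000), 410–433.

Herer, W., *A characterization of uniformly distributed random variable*, Demonstratio Math. **26** (1993), no. 1.

Hill, T. and Monticino, M., *Constructions of random distributions via sequential barycenters*, Ann. Statist. **26** (1998), 1242–1253. Preprint version: *Sequential barycenter arrays and random probability measures*.

Jara, A. and Sing-Long, C., *Discrete sequential barycenter arrays: representation, approximation, and modeling of probability measures*, arXiv:2512.02249 (2025).

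Kahane, J.-P. and Peyrière, J., *Sur certaines martingales de Benoit Mandelbrot*, Advances in Math. **22** (1976), 131–145.

Kesten, H. and Stigum, B. P., *Additional limit theorems for indecomposable multidimensional Galton–Watson processes*, Ann. Math. Statist. **37** (1966), 1463–1481.

Lyons, R., *Random walks and percolation on trees*, Ann. Probab. **18** (1990), 931–958.

Malliavin, P., *Stochastic calculus of variation and hypoelliptic operators*, Proc. Internat. Symp. on Stochastic Differential Equations (Kyoto, 1976), Wiley, New York, 1978, 195–263.

Salem, R., *On some singular monotonic functions which are strictly increasing*, Trans. Amer. Math. Soc. **53** (1943), 427–439.

Valdes, L. I., *Analysis of sequential barycenter random probability measures via discrete constructions*, Ph.D. dissertation, University of North Texas, 2002.
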